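\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{rmk}[theorem]{Remark}

\title{Fourier representations of Gaussian process posteriors\\
by logarithmically many stationary fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditioning a stationary Gaussian process on scattered data destroys the translation invariance on which Fourier methods rely. We ask how many stationary fields, each multiplied by a deterministic envelope, must be added together to recover the posterior. For Mat\'ern kernels in any fixed dimension, we show that $\bigO(1+\log V)$ fields match the variance of every linear functional to any fixed relative accuracy. Here $V\le 1+N/\sigma^2$ is the ratio of the largest to the smallest posterior variance, $\sigma^2$ is the noise variance, and the $N$ data points are arbitrary. Every point set needs order $\log V/\log\log V$ fields, even if they may be correlated, and some point sets need order $\log N$. The envelopes are regression residuals of plane waves. On an equispaced grid of $M$ frequencies with truncation error $\eps$, the construction gives a preconditioner, built from the Toeplitz vector of the data in $\bigO(M\log^4M)$ operations, that lowers the bound on the weight-space condition number from $\bigO(1+N/\sigma^2)$ to $\bigO(1+N\eps/\sigma^2)$.
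\end{abstract}

\section{Introduction}

Gaussian process (GP) regression reconstructs a function from noisy samples and quantifies the uncertainty that remains \cite{rw}. One observes $y_n=f(x_n)+\epsilon_n$ at points $x_1,\dots,x_N$, not necessarily distinct, in a closed cube $D\subset\R^d$. The noise is iid $\mathcal N(0,\sigma^2)$ and the prior is $f\sim\mathcal{GP}(0,k(x-x'))$. Throughout, $k$ is the Mat\'ern kernel with $k(0)=1$, smoothness $\nu>0$, and a length scale $\ell$ no larger than the side of $D$. The posterior is its mean plus a zero-mean Gaussian field with covariance
\begin{equation}\label{post}
\Sigma(x,x')=k(x-x')-\mathbf k_x^{\mathsf T}(K+\sigma^2I)^{-1}\mathbf k_{x'},
\end{equation}
where $K_{nn'}=k(x_n-x_{n'})$ and $(\mathbf k_x)_n=k(x-x_n)$. Its variance is $s(x)=\Sigma(x,x)$.

The equispaced Fourier (EFGP) method of Greengard, Rachh and Barnett \cite{efgp} expands the prior in $M$ plane waves on a frequency grid. Stationarity makes the coefficients independent, and equal spacing makes the data enter through a Toeplitz matrix. After conditioning, however, the coefficients have a dense covariance, and each value of $s$ costs a linear solve. We ask whether the \emph{posterior} has a Fourier representation of the same kind, once the plane waves may be multiplied by a few envelopes. That is, we seek a field
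\begin{equation}\label{rep}
\tilde f(x)=\sum_{l=1}^R u_l(x)\,g_l(x)=:u(x)\cdot g(x),
\end{equation}
with $u_l:D\to\C$ deterministic and $g_1,\dots,g_R$ zero-mean, jointly stationary complex fields on $\R^d$, whose covariance $\tilde\Sigma$ is close to $\Sigma$.

We write $\tilde\Sigma\approx_\kappa\Sigma$ if $\kappa^{-1}\Sigma\preceq\tilde\Sigma\preceq\kappa\Sigma$ in the positive semidefinite order. For kernels on $D$, this says that every finite linear combination of point values has the correct variance up to a factor $\kappa\ge1$. We call the least $R$ for which this is possible the \emph{stationary rank} $R_\kappa$ of the posterior.

\begin{rmk}[Choice of accuracy]
One term, with $u_1=\sqrt s$, matches the pointwise variance exactly. The condition $\tilde\Sigma\approx_\kappa\Sigma$ is much stronger: it also covers averages and differences at all scales, and it is what a preconditioner must satisfy. Complex fields are only a convenience. If $g$ is circular Gaussian, the real field $\sqrt2\,\mathrm{Re}\,\tilde f$ has covariance $\mathrm{Re}\,\tilde\Sigma\approx_\kappa\Sigma$.
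\end{rmk}

\subsection{Prior work on nonstationary representations}

Weighted sums of stationary fields are an established \emph{model} in spatial statistics \cite{fuentes}, related to evolutionary spectra \cite{priestley}. The closest algorithmic work is that of Kielstra and Lindsey \cite{kl}, who extend EFGP to priors with a prescribed variable length scale by interpolating among convolutions. Their error bounds are entrywise and use the explicit form of that kernel. Pathwise conditioning \cite{pathwise} writes a posterior sample exactly as a stationary prior sample plus $N$ kernel translates, at the cost of a solve per sample.

In numerical analysis, operators of the type arising from \eqref{rep} are called \emph{product-convolution} expansions \cite{ew,alger}, or separated expansions of a pseudodifferential symbol \cite{cm,dy}. Their lengths are bounded in terms of the regularity in $x$ of the impulse response or symbol. For a posterior, this regularity depends on the points and deteriorates as $N/\sigma^2$ grows. On the matrix side, the Gohberg--Semencul formula \cite{gs} writes the inverse of a one-level Toeplitz matrix using two products of Toeplitz matrices. Ng and Pan \cite{ngpan} approximate the inverse of a Toeplitz-plus-diagonal matrix by interpolating circulants, with an analysis that assumes decay of the Toeplitz entries. For scattered data these entries need not decay.

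The EFGP system has condition number at most about $N/\sigma^2$, a value nearly attained in experiments \cite{bgr}. A recent analysis of a related Fourier solver with a diagonal preconditioner gives a bound of the same order, the inverse of the ridge parameter \cite[App.~E]{doumeche}. Sparse Cholesky methods \cite{sso} are a function-space alternative, whose guarantees depend on the homogeneity of the points. We are not aware of earlier upper or lower bounds on $R_\kappa$.

\subsection{Our contribution}

We show that the stationary rank is governed by a single number read from the diagonal of $\Sigma$,
\[
V:=\max_D s\,\big/\min_D s\;\le\;1+N/\sigma^2 .
\]
For fixed $d$, $\nu$ and $\kappa>1$, and for \emph{every} point set and noise level,
\begin{equation}\label{headline}
c\,\frac{\log V}{\log\log(3+V)}\;\le\;R_\kappa\;\le\;C\,(1+\log V).
\end{equation}
The upper bound is our main Theorem~\ref{t:main}, and uses independent fields. The lower bound is Theorem~\ref{t:every}, and allows correlated fields and arbitrary envelopes. Theorem~\ref{t:worst} shows that for fixed $\sigma$ the worst case over $N$ points has order exactly $\log N$. The constants do not depend on the size of $D$.

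The construction can be carried out on the EFGP grid without returning to the data (Theorem~\ref{t:alg} and Table~\ref{tab}). It gives a preconditioned system with condition number $\bigO(1+N\eps/\sigma^2)$. The quantity $N\eps/\sigma^2$ is also the kernel term in the bound of \cite{efgp} on the error of the posterior mean. So whenever that bound is informative, conjugate gradients (CG) can be made to converge at a rate independent of the data.

\begin{table}[ht]
\centering\small
\begin{tabular}{c|c|c|c|c}
method & precomputation & condition number & one iteration & variance at $N_t$ targets\\ \hline
EFGP \cite{efgp,bgr} & $N+M\log M$ & $1+N/\sigma^2$ & $M\log M$ & $N_t$ solves\\
this paper & $N+M\log^4M$ & $1+N\eps/\sigma^2$ & $M\log^2M$ & $N_t+M\log^2M$ $^{*}$
\end{tabular}
\caption{Upper bounds, up to constants, for Mat\'ern kernels and arbitrary points. $^*$To a fixed relative accuracy, for the periodized kernel, when $N\eps/\sigma^2$ is sufficiently small.}
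\label{tab}
\end{table}

Two of our ingredients are borrowed. Splitting a Green's function into positive pieces, one per scale, by the spectral theorem is standard for Gaussian fields \cite{bauer}. Lowering a regularization parameter step by step, with each step preconditioning the next, is used in spectral sparsification \cite{klmms}. The new step is that a bounded number of plane-wave responses captures each scale, uniformly in the data, with errors that can be summed over scales.

\subsection{Outline of this paper}

Section~\ref{s:var} recalls the variational form of the posterior. Section~\ref{s:rep} gives the representation and an algorithm for it. Section~\ref{s:err} bounds its error and length, and Section~\ref{s:low} proves the lower bounds. Section~\ref{s:conc} discusses limitations.

\section{Variational form of the posterior covariance}\label{s:var}

From now on $c$, $C$ and the constants in $\lesssim$, $\asymp$ and $\bigO$ depend only on $d$ and $\nu$. Let $e_\xi(x)=e^{2\pi i\inner{\xi}{x}}$ and $p=\nu+d/2$. The Mat\'ern spectral density is a multiple of $(2\nu+|2\pi\ell\xi|^2)^{-p}$. By rescaling $x$, $f$ and $\sigma$ we may assume
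\[
\hat k=1/w,\qquad w(\xi)=(1+|\xi|^2)^p .
\]
This preserves $R_\kappa$ and $V$, changes $N/\sigma^2$ by a constant factor, and leaves $D$ with side $\gtrsim1$. Put $\Lambda=N/\sigma^2$, and $\Lambda(Q)=\sigma^{-2}\#\{n:x_n\in Q\}$ for a set $Q$. Define lengths $r_-\le r_+\lesssim1$ by
\[
r_-^{2\nu}=\min_Ds,\qquad r_+^{2\nu}=\max_Ds .
\]

We write $\|\cdot\|$ for the $L^2$ norm. For $t\ge0$ and $\psi$ in the Sobolev space $H^p$, let
\[
\|\psi\|_t^2=\int(w+t)|\hat\psi|^2\,d\xi,\qquad
a_t(\psi)=\|\psi\|_t^2+\sigma^{-2}\sum_n|\psi(x_n)|^2 .
\]
Let $W$ be the Fourier multiplier $w$, let $T$ denote the quadratic form given by the sum over the data, and let $A=W+T\succeq I$ be the self-adjoint operator of the form $a_0$. By the Woodbury formula, the kernel of $(A+t)^{-1}$ is the posterior covariance for the prior with spectral density $1/(w+t)$. It is the reproducing kernel of $a_t$. Hence, under this covariance, a finite combination $\mathcal L$ of point values has variance
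\begin{equation}\label{var}
\max\{|\mathcal L\psi|^2:\ a_t(\psi)\le1\}.
\end{equation}
The case $t=0$ is $\Sigma$. Testing with a translate of $k$ gives $k(0)/(1+\Lambda k(0))\le s\le k(0)$, which is the bound on $V$ stated above.

We record two estimates of a standard kind. Fix $q=\lfloor p\rfloor+2$ and $\beta=\min(\nu,1)/2$. For a cube $Q$, let $\cI_Q$ be interpolation by polynomials of degree less than $q$ in each variable, at the $q^d$ equispaced nodes of $Q$.

\begin{lem}[Interpolation]\label{l:int}
Let $Q$ have side $r$, and let $\eta=\psi-\cI_Q\psi$. For $x,x'$ in the concentric cube $5Q$,
\[
|\eta(x)|\lesssim r^\nu\|\psi\|_0,\qquad
|\eta(x)-\eta(x')|\lesssim r^\nu\,(|x-x'|/r)^\beta\,\|\psi\|_0 .
\]
The same bounds, without the factor $\|\psi\|_0$, hold for the prior and posterior standard deviations of these two functionals.
\end{lem}
\begin{proof}
First let $\psi=e_\xi$ and $z=r|\xi|$. If $z\le1$, subtracting a Taylor polynomial gives $|\eta|+r|\nabla\eta|\lesssim z^q$ on $5Q$. If $z\ge1$, then $|\eta|\lesssim1$ and $r|\nabla\eta|\lesssim z$. So both bounds hold with $\min(z^q,z^\beta)$ in place of $r^\nu\|\psi\|_0$. Since $\beta<\nu<q$, we have $\int\min(z^q,z^\beta)^2|\xi|^{-2p}d\xi=Cr^{2\nu}$. Fourier inversion and Cauchy--Schwarz give the general case, and \eqref{var} gives the last claim.
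\end{proof}

\begin{lem}[Localization]\label{l:loc}
Fix $\chi\in C_c^\infty(\R^d)$ equal to $1$ on the unit ball, and let $\chi_y(x)=\chi((x-y)/r)$. For $t=r^{-2p}$,
\[
\int\|\chi_y\psi\|_t^2\,dy\lesssim r^d\|\psi\|_t^2 .
\]
\end{lem}
\begin{proof}
By Plancherel's theorem in $y$, the left side equals
$r^d\iint(w(\xi+\xi'/r)+t)\,|\hat\chi(\xi')|^2|\hat\psi(\xi)|^2d\xi'\,d\xi$.
Now use $w(\xi+\xi'/r)\lesssim w(\xi)+t|\xi'|^{2p}$.
\end{proof}

\section{Fourier representation of the posterior}\label{s:rep}

\subsection{Discretized resolvent integral}

We start from $A^{-1}=\int_0^\infty(A+t)^{-2}dt$. The integrand is the covariance of $(A+t)^{-1}$ applied to white noise. Expanding the noise in plane waves gives independent coefficients, but appears to need the response to every plane wave. However, $T$ is unchanged when $\psi$ is multiplied by $e_b$, which is the Toeplitz property behind EFGP. Also, $w+t$ changes little under a frequency shift $|b|\ll(1+t)^{1/2p}$. We therefore reuse one response across a whole tile of frequencies.

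Fix a small $\delta>0$, a starting value $t_0\ge0$, and a number of levels $L\ge0$. Set
\[
\tau_j=(1+t_0)(1+\delta)^j,\qquad t_j=\tau_j-1,\qquad \lambda_j=\tau_j^{1/2p},\qquad G_j=(A+t_j)^{-1}.
\]
At level $j<L$, tile frequency space by cubes $\omega+[0,\delta\lambda_j)^d$, and retain those meeting the ball $|\xi|\le\delta^{-1/p}\lambda_j$. Let $\Pi_{j\omega}$ be the Fourier projection onto a retained tile, and $\Pi_j=\sum_\omega\Pi_{j\omega}$. The envelope of a tile is
\begin{equation}\label{env}
u_{j\omega}=\overline{e_\omega}\,G_je_\omega=\frac{1-\overline{e_\omega}\,\mu_j[e_\omega]}{w(\omega)+t_j}.
\end{equation}
Here $\mu_j[e_\omega]$ is the posterior mean for the data values $e_\omega(x_n)$ and the prior spectral density $1/(w+t_j)$. The second equality is the Woodbury formula, and it defines the action of $G_j$ on plane waves. The envelopes are bounded and continuous.

Let $g_*$ and the $g_{j\omega}$ be independent stationary fields. The spectral density of $g_*$ is $1/(w+t_L)$, and that of $g_{j\omega}$ is $\delta\tau_j$ on its tile and zero elsewhere. Our representation is $\tilde f=g_*+\sum_{j,\omega}u_{j\omega}g_{j\omega}$. Its covariance operator is
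\begin{equation}\label{P}
P=(W+t_L)^{-1}+\sum_{j<L}\delta\tau_j\,U_jU_j^*,\qquad U_j\psi=\sum_\omega u_{j\omega}\,\Pi_{j\omega}\psi .
\end{equation}
Each level has $\bigO(\delta^{-d-d/p})$ tiles, and $d/p<2$, so the number of terms is
\begin{equation}\label{count}
R\lesssim1+\delta^{-d-2}L .
\end{equation}

\subsection{Numerical implementation}\label{s:grid}

EFGP uses the $M=(2m+1)^d$ frequencies in $h\{-m,\dots,m\}^d$. Let $\cV$ be the span of these plane waves, and $\Xi=hm$. We assume $h\le1\le\Xi$ in our rescaled units. The rigorous parameter choices of \cite{efgp} ensure this for tolerances up to $0.1$. The truncation error of the kernel is then $\eps\asymp\Xi^{-2\nu}$, so
\[
\theta:=\Lambda\,\Xi^{-2\nu}\asymp N\eps/\sigma^2 .
\]

In the \emph{grid setting}, functions have period $1/h$ and $\int d\xi$ means $h^d\sum_{\xi\in h\Z^d}$. In the basis of \cite{efgp}, the restriction of $a_0$ to $\cV$ has matrix $\sigma^{-2}(\Phi^*\Phi+\sigma^2I)$, which is the scaled EFGP system matrix. We call this operator $A_m$. Since $\int(w+t)^{-1}d\xi\lesssim(1+t)^{-\nu/p}$, Cauchy--Schwarz gives a constant $C_1$ with
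\begin{equation}\label{cs1}
\sigma^{-2}\sum_n|\psi(x_n)|^2\le C_1\Lambda(1+t)^{-\nu/p}\|\psi\|_t^2 .
\end{equation}
Taking $t=\Xi^{2p}$ yields
\begin{equation}\label{cs2}
\sigma^{-2}\sum_n|\psi(x_n)|^2\lesssim\theta\|\psi\|_0^2\qquad\text{if }\hat\psi(\xi)=0\text{ for }|\xi|_\infty<\Xi/4 .
\end{equation}

We make two changes to the construction in this setting. First, tile sides are rounded up to a multiple of $h$, with corners on the grid. Offsets of grid points from the corner of their tile still lie in $[0,\delta\lambda_j)^d$. Second, fix a smooth $S_0:\R^d\to[0,1]$, supported in $[-1,1]^d$ and equal to $1$ on $[-\frac12,\frac12]^d$. Let $S$ be the multiplier $S_0(\xi/\Xi)$. In $T$, and hence in $a_t$, $A$ and $u_{j\omega}=\overline{e_\omega}G_je_\omega$, we replace $\psi(x_n)$ by $(S\psi)(x_n)$. We leave $A_m$ unchanged. The \emph{exact setting} of the previous subsection is the case $S=I$, $\Xi=\infty$ on $\R^d$.

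Now $A$ preserves $\cV$ and is diagonal on its complement. On $\cV$ it is applied by diagonal scalings and one multiplication by the Toeplitz matrix of EFGP, at cost $\bigO(M\log M)$. The compression of $P$ to $\cV$ is applied with two discrete convolutions per tile, at total cost $\bigO(RM\log M)$.

\begin{algorithm}[Envelopes from the Toeplitz vector]\label{alg}\mbox{}
\begin{enumerate}
\item Set $t_0=0$, and let $L\ge0$ be the least integer with $C_1\Lambda\tau_L^{-\nu/p}\le\delta$. Initialize $P=(W+t_L)^{-1}$.
\item For $j=L-1,\dots,0$:
\begin{enumerate}
\item For each retained tile with $e_\omega\in\cV$, solve $(A+t_j)\psi=e_\omega$ by CG, preconditioned by the compression of the current $P$ to $\cV$. Iterate to relative energy-norm error $\zeta=\delta(RM)^{-1/2}$, and set $u_{j\omega}=\overline{e_\omega}\psi$.
\item For the other retained tiles, set $u_{j\omega}=1/(w(\omega)+t_j)$.
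\item Append the terms of level $j$ to $P$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

\section{Error analysis}\label{s:err}

We first bound the error of \eqref{P} in both settings. We then choose $t_0$ and $L$ to obtain the main theorem, and finally analyze Algorithm~\ref{alg}. Unless stated otherwise, $\delta\le\delta_0$ for a sufficiently small constant $\delta_0$.

\subsection{Discretization error}

We use the L\"owner--Heinz inequality \cite{heinz}: if $0\preceq X\preceq Y$ as forms, then $\|X^\alpha\psi\|\le\|Y^\alpha\psi\|$ for $0\le\alpha\le1/2$.

For $b\in\R^d$, let $A_b$ be $A$ with the symbols of $W$ and $S$ evaluated at $\xi-b$. Put $G_j(b)=(A_b+t_j)^{-1}$. If $b$ is an admissible frequency (any $b$ in the exact setting), then $A_b$ is $A$ conjugated by multiplication by $e_b$, because $|e_b(x_n)|=1$. Therefore
\begin{equation}\label{shift}
G_j(b)\,e_{\omega+b}=e_b\,G_je_\omega=u_{j\omega}\,e_{\omega+b}.
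\end{equation}
For nonempty $I\subset\{1,\dots,d\}$ write $\partial_I=\prod_{i\in I}\partial/\partial b_i$. Let $\gamma=1/(4p)$, which is less than $1/2$.

\begin{lem}[Stability under frequency shifts]\label{l:shift}
Fix a level and drop its index. In the grid setting assume $\theta\le1$ and $\lambda\le\Xi$. Let $\Delta=\delta\lambda$ and
\[
|\psi|_*=\|(\tau G)^\gamma\psi\|+(\lambda/\Xi)\|\psi\| .
\]
For $b\in[-\Delta,\Delta]^d$ and $I\neq\emptyset$, we have $A_b+t\approx_2A+t$ and
\[
\Delta^{|I|}\|\partial_IG(b)\psi\|\lesssim\delta\,\tau^{-1/2}\,|G^{1/2}\psi|_* .
\]
\end{lem}
\begin{proof}
The operator $H(b)=G^{1/2}(A_b+t)G^{1/2}$ is bounded, self-adjoint and smooth in $b$, and $H(0)$ is the identity. We claim that
\begin{equation}\label{dH}
\Delta^{|I|}\|\partial_IH(b)\psi\|\lesssim\delta|\psi|_* .
\end{equation}
For the part coming from $W$, the relation $w(\xi)+t\asymp(\lambda+|\xi|)^{2p}$ gives
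\[
\Delta^{|I|}|\partial_Iw(\xi-b)|\lesssim\delta\lambda(\lambda+|\xi|)^{2p-1}\lesssim\delta\,\tau^\gamma(w(\xi)+t)^{1-\gamma}.
\]
Since $\|(W+t)^{1/2}G^{1/2}\|\le1$, this part contributes at most
\[
C\delta\tau^\gamma\|(W+t)^{1/2-\gamma}G^{1/2}\psi\|\le C\delta\|(\tau G)^\gamma\psi\|,
\]
by L\"owner--Heinz applied to $W+t\preceq A+t$.

The data term depends on $b$ only in the grid setting. There it is $|B_b\varphi|^2$, where $B_b\varphi=\sigma^{-1}((S_b\varphi)(x_n))_n$ and $S_b$ is the shifted multiplier. The symbol of $\partial_IS_b$ is $\bigO(\Xi^{-|I|})$ and vanishes for $|\xi|_\infty<\Xi/4$. So \eqref{cs2} gives $\Delta^{|I|}|\partial_IB_b\varphi|\lesssim(\Delta/\Xi)\|\varphi\|_0$. Integrating first derivatives from $b=0$ gives $|B_b\varphi|\lesssim a_0(\varphi)^{1/2}$. By the product rule, the data term contributes at most $C(\Delta/\Xi)\|\psi\|$. This proves \eqref{dH}.

Since $\tau G\preceq 1$, we have $|\psi|_*\le2\|\psi\|$. Integrating \eqref{dH} gives $\|(H-1)\psi\|\lesssim\delta|\psi|_*$, so $H\approx_21$ for small $\delta$. From $H^{-1}=1+H^{-1}(1-H)$ we also get $|H^{-1}\psi|_*\lesssim|\psi|_*$.

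The derivative $\partial_I(H^{-1})$ is a signed sum, over ordered partitions $(I_1,\dots,I_i)$ of $I$, of the products
$H^{-1}(\partial_{I_1}H)H^{-1}\cdots(\partial_{I_i}H)H^{-1}$.
Apply \eqref{dH} to the rightmost derivative and bound the factors to its left in norm. This gives $\Delta^{|I|}\|\partial_I(H^{-1})\psi\|\lesssim\delta|\psi|_*$. The lemma follows, since $G(b)=G^{1/2}H(b)^{-1}G^{1/2}$ and $\|G^{1/2}\|\le\tau^{-1/2}$.
\end{proof}

\begin{pro}[Covariance error]\label{p:err}
Suppose that $T\preceq\delta(W+t_L)$. In the grid setting suppose also that $\theta\le1$ and $\lambda_j\le\Xi$ for $j<L$. Then $P\approx_{1+C\delta}G_0$, with $C$ independent of $L$.
\end{pro}
\begin{proof}
For $\alpha\in\{1/2,2\gamma\}$ we have
\begin{equation}\label{sum}
\sum_{j\ge0}\delta\,\tau_j^\alpha G_j^{1+\alpha}\preceq CG_0 .
\end{equation}
Indeed, at a point $1+z$ of the spectrum of $A$, where $z\ge0$, the sum is comparable to
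$\int_{\tau_0}^\infty\tau^{\alpha-1}(z+\tau)^{-1-\alpha}d\tau\lesssim(z+\tau_0)^{-1}$.
We treat three errors in turn.

\emph{Quadrature in $t$.} The $G_j$ commute, $G_j-G_{j+1}=\delta\tau_jG_jG_{j+1}$, and $G_{j+1}\preceq G_j\preceq(1+\delta)G_{j+1}$. By hypothesis $(W+t_L)^{-1}\approx_{1+\delta}G_L$. Telescoping gives
\[
(W+t_L)^{-1}+\sum_{j<L}\delta\tau_jG_j^2\approx_{1+\delta}G_0 .
\]

\emph{Discarded tiles.} At a discarded frequency $w\ge\delta^{-2}\tau_j$. Hence
$1-\Pi_j\preceq\delta\tau_j^{-1/2}W^{1/2}\preceq\delta\tau_j^{-1/2}(A+t_j)^{1/2}$.
By \eqref{sum} with $\alpha=1/2$, we get $\sum_j\delta\tau_jG_j(1-\Pi_j)G_j\preceq C\delta G_0$. So
\[
P':=(W+t_L)^{-1}+\sum_{j<L}\delta\tau_jG_j\Pi_jG_j\approx_{1+C\delta}G_0 .
\]

\emph{Reuse within tiles.} Let $b(\xi)$ be the offset of a retained frequency $\xi$ from the corner of its tile. By \eqref{shift}, $U_je_\xi=G_j(b(\xi))e_\xi$. For smooth $F$ and $b'\in[0,\Delta]^d$, the fundamental theorem of calculus in each variable gives
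\[
F(b')-F(0)=\sum_{I\ne\emptyset}\int_{[0,\Delta]^I}\mathbf 1\{b_i<b_i'\text{ for all }i\in I\}\,\partial_IF(b)\,db,
\]
where the coordinates of $b$ outside $I$ are zero. Apply this with $\Delta=\delta\lambda_j$, $b'=b(\xi)$ and $F(b)=(G_j(b)e_\xi)(x)$, which is smooth in $b$, locally uniformly in $\xi$, by the Woodbury formula. Superposing over $\xi$ yields
\[
U_j-G_j\Pi_j=\sum_{I\ne\emptyset}\int_{[0,\Delta]^I}\partial_IG_j(b)\,\Pi_{j,I,b}\,db .
\]
Here $\Pi_{j,I,b}$ projects onto the retained frequencies with $b_i(\xi)>b_i$ for all $i\in I$. These projections have norm at most one. Take adjoints and apply Lemma~\ref{l:shift}, then square and sum over levels:
\[
\sum_{j<L}\delta\tau_j\|(U_j-G_j\Pi_j)^*\psi\|^2
\lesssim\delta^2\sum_{j<L}\delta\,\big\langle\psi,\big(\tau_j^{2\gamma}G_j^{1+2\gamma}+(\lambda_j/\Xi)^2G_j\big)\psi\big\rangle
\lesssim\delta^2\inner{\psi}{G_0\psi}.
\]
The last step uses \eqref{sum}, $G_j\preceq G_0$, and the geometric sum $\sum_{j<L}\delta(\lambda_j/\Xi)^2\lesssim1$.

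Finally, $\inner{\psi}{P\psi}^{1/2}$ is the norm of the tuple formed by $(W+t_L)^{-1/2}\psi$ and the $(\delta\tau_j)^{1/2}U_j^*\psi$. The same holds for $P'$ with $G_j\Pi_j$ in place of $U_j$. By the triangle inequality, these two norms differ by at most $C\delta\inner{\psi}{G_0\psi}^{1/2}$.
\end{proof}

The kernels of $P$ and $G_0$ are continuous, so the same comparison holds for combinations of point values.

\subsection{Choice of the parameters $t_0$ and $L$}

We work in the exact setting. Taking $t_0=0$ and using \eqref{cs1} already gives, for fixed $\delta$, a representation with $\bigO(\log(2+\Lambda))$ terms on all of $\R^d$. We now show that on $D$ only the length scales between $r_-$ and $r_+$ are needed.

\begin{pro}[Last level]\label{p:last}
If $r\le cr_-$ and $t=r^{-2p}$, then $T\preceq C(r/r_-)^{2\nu}(W+t)$.
\end{pro}
\begin{proof}
Let $Q$ be any cube of side $2r$, and let $K_Q$ be the kernel matrix of the data points in $Q$. Discarding the other data can only increase $s$. Hence, by \eqref{post},
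\[
\Lambda(Q)\,r_-^{2\nu}\le\sigma^{-2}\sum_{x_n\in Q}s(x_n)\le\operatorname{tr}K_Q(K_Q+\sigma^2I)^{-1}\le q^d+C\Lambda(Q)r^{2\nu}.
\]
For the last step, the $q^d$ largest eigenvalues of $K_Q$ each contribute at most $1$. By Lemma~\ref{l:int}, each prior value $f(x_n)$ with $x_n\in Q$ is within $Cr^\nu$ of a fixed $q^d$-dimensional space of random variables. So the other eigenvalues sum to at most $C\sigma^2\Lambda(Q)r^{2\nu}$, by the Eckart--Young theorem. For small $c$ we conclude that $\Lambda(Q)\lesssim r_-^{-2\nu}$.

If $|y-x_n|\le r$, Cauchy--Schwarz in frequency gives $|\psi(x_n)|^2\lesssim r^{2\nu}\|\chi_y\psi\|_t^2$. Average over such $y$ and sum over $n$ to get
\[
\sigma^{-2}\sum_n|\psi(x_n)|^2\lesssim r_-^{-2\nu}r^{2\nu-d}\int\|\chi_y\psi\|_t^2\,dy .
\]
Lemma~\ref{l:loc} completes the proof.
\end{proof}

For the first level we use a linear extension operator $E$ with $E\psi=\psi$ on $D$,
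\[
\|E\psi\|\lesssim\|\psi\|_{L^2(D)},\qquad\|E\psi\|_{H^q}\lesssim\|\psi\|_{H^q},\qquad\|E\psi\|_0\lesssim\|\psi\|_0 .
\]
Higher-order reflection in each face, cut off at a fixed distance, gives the first two bounds uniformly over cubes of side $\gtrsim1$ \cite[Ch.~5]{adams}. The third follows from them by interpolation.

\begin{pro}[First level]\label{p:first}
Let $J\ge1$ be an integer and $t_0=(2^Jr_+)^{-2p}$. On $D$, the kernel of $G_0$ is $\approx_{1+CJ^{-1/2}}\Sigma$.
\end{pro}
\begin{proof}
We first show that
\begin{equation}\label{samp}
\|\psi\|_{L^2(D)}^2\lesssim r_+^{2p}\,a_0(\psi).
\end{equation}
For $y\in D$, \eqref{var} gives $|\psi(y)|^2\le r_+^{2\nu}a_0(\chi_yE\psi)$. Since the data lie in $D$, we have $a_0(E\psi)\lesssim a_0(\psi)$. Integrating over $y\in D$ and using Lemma~\ref{l:loc} gives, for every $r>0$,
\[
\|\psi\|^2_{L^2(D)}\lesssim r_+^{2\nu}r^d\,a_0(\psi)+(r_+/r)^{2\nu}\|\psi\|^2_{L^2(D)} .
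\]
Taking $r$ to be a large constant multiple of $r_+$ proves \eqref{samp}.

Since $a_0\le a_{t_0}$, by \eqref{var} it suffices to find, for each $\psi$, a function $\psi'$ equal to $\psi$ on $D$ with $a_{t_0}(\psi')\le(1+CJ^{-1/2})a_0(\psi)$. For $1\le i\le J$ let $r=2^ir_+$, $t=r^{-2p}\ge t_0$, and $z=r(1+|\xi|^2)^{1/2}$. Split $\psi=\psi_<+\psi_>$ into frequencies with $z\le1$ and $z>1$, and put
\[
\psi'=\psi_>+E\psi_<,\qquad
\eta_i=r^{-p}\|\psi\|_{L^2(D)}+r^{-p}\|\psi_>\|+r^{q-p}\|\psi_<\|_{H^q}.
\]
We have $w+t\le2r^{-2p}(1+z^{2q})$ and $\|\psi_<\|_{L^2(D)}\le\|\psi\|_{L^2(D)}+\|\psi_>\|$. These give $\|E\psi_<\|_t\lesssim\eta_i$. Also $\|\psi_>\|_t\le\|\psi\|_0+\eta_i$. Hence $\|\psi'\|_{t_0}\le\|\psi\|_0+C\eta_i$. By \eqref{samp},
\[
\eta_i^2\lesssim4^{-pi}a_0(\psi)+\int\min(z^{-2p},z^{2q-2p})\,w|\hat\psi|^2d\xi .
\]
As $z$ doubles with each increment of $i$, we get $\sum_i\eta_i^2\lesssim a_0(\psi)$. Choose $i$ with $\eta_i^2\lesssim a_0(\psi)/J$. The corresponding $\psi'$ has the same data term as $\psi$, so it meets the requirement.
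\end{proof}

\begin{theorem}[Stationary rank of the posterior]\label{t:main}
For any points $x_1,\dots,x_N\in D$, any $\sigma>0$ and any $0<\delta\le1$,
\[
R_{1+\delta}\;\lesssim\;\delta^{-d-3}\big(\delta^{-2}+\log V\big).
\]
The bound is achieved by independent fields, all but one of which are band-limited white noise, with the envelopes \eqref{env}.
\end{theorem}
\begin{proof}
For $\delta\le\delta_0$, take $t_0$ from Proposition~\ref{p:first} with $J=\lceil\delta^{-2}\rceil$. Take the least $L$ with $t_L\ge(c\,\delta^{1/2\nu}r_-)^{-2p}$. For small $c$, Proposition~\ref{p:last} gives $T\preceq\delta(W+t_L)$. Propositions~\ref{p:err} and~\ref{p:first} then give $P\approx_{1+C\delta}\Sigma$ on $D$. Since $r_+/r_-=V^{1/2\nu}$, we have $L\lesssim\delta^{-1}(\delta^{-2}+\log V)$. Insert this into \eqref{count} and rescale $\delta$ by a constant.
\end{proof}

\subsection{Error and cost of the grid algorithm}

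Operation counts are in exact arithmetic and take the Toeplitz vector as given.

\begin{theorem}[Fast computation]\label{t:alg}
Let $h\le1\le hm$, and let the points be arbitrary.

i) Suppose $\delta\le\delta_0$ and $\theta\le\delta^2$. Algorithm~\ref{alg} returns
\[
R\lesssim\delta^{-d-3}\log\big(2+\min(M,\Lambda/\delta)\big)
\]
terms in $\bigO(R^2M\log M\log(M/\delta))$ operations. The computed $P$ is $\approx_{1+C\delta}$ the posterior covariance for the periodized kernel. Its compression to $\cV$ is $\approx_{1+C\delta}A_m^{-1}$.

ii) For any $\theta$, one can build in $\bigO(M\log^4M)$ operations a preconditioner for the EFGP system that costs $\bigO(M\log^2M)$ to apply and gives condition number $\bigO(1+\theta)$.
\end{theorem}
\begin{proof}
For i), step 1 and \eqref{cs1} give $T\preceq\delta(W+t_L)$. For $j<L$ we have
$\lambda_j^{2\nu}<C_1\Lambda/\delta\le C_1\delta\,\Xi^{2\nu}\le\Xi^{2\nu}$.
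This verifies the hypotheses of Proposition~\ref{p:err}. With \eqref{count} and $\Xi\le m$, it also bounds $R$. The proposition applies equally with any $t_i$ as the starting value. So, with exact envelopes, the terms of levels $j\ge i$ together with $(W+t_L)^{-1}$ are $\approx_{1+C\delta}G_i$.

We next account for the inexact solves. Normalize the plane waves in $L^2$. The solution $G_je_\omega$ has $a_{t_j}$-norm at most $\tau_j^{-1/2}$, so its error has norm at most $\zeta\tau_j^{-1/2}$. By Lemma~\ref{l:shift}, multiplying by $e_b$ for an offset $b$ increases this norm by a factor at most $\sqrt2$. Thus, for $j\ge i$, each column of $(\delta\tau_j)^{1/2}U_j$ has an error whose inner product with $\psi$ is $\lesssim\zeta\inner{\psi}{G_i\psi}^{1/2}$. There are at most $RM$ columns, and $\zeta\sqrt{RM}=\delta$. So the computed partial sum is also $\approx_{1+C\delta}G_i$, with $C$ independent of $i$.

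Since $G_{j+1}\approx_2G_j$, downward induction shows that every solve has a bounded preconditioned condition number. Each takes $\bigO(\log(1/\zeta))=\bigO(\log(M/\delta))$ iterations of cost $\bigO(RM\log M)$. There are at most $R$ solves.

It remains to remove $S$. By \eqref{cs2} applied to $\psi-S\psi$, the square roots of the forms $a_0$ with and without $S$ differ by at most $C\delta\|\psi\|_0$. So these forms agree up to a factor $1+C\delta$, both on the whole space and on $\cV$, and so do their inverses. Since $A$ preserves $\cV$, this proves i).

For ii), apply i) with $\delta=\delta_0$ and noise variance $\vartheta\sigma^2$, where $\vartheta=\max(1,\theta/\delta_0^2)$. Then $R\lesssim\log M$, and the resulting operator $A_m'$ satisfies $A_m'\preceq A_m\preceq\vartheta A_m'$.
\end{proof}

In case i), the diagonal $\sum_l\operatorname{Var}(g_l)|u_l(x)|^2$ of $P$ is a trigonometric polynomial of degree at most $2m$ in each variable. Once it is formed, one nonuniform FFT gives the posterior variance at all targets to relative error $\bigO(\delta)$.

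\section{Lower bounds on the stationary rank}\label{s:low}

We return to the exact setting. Let $\tilde f=u\cdot g$ be any field \eqref{rep} with $\tilde\Sigma\approx_\kappa\Sigma$ on $D$. No regularity of $u$ or $g$ is assumed. Distances between random variables are in root mean square. Lemma~\ref{l:int} applies to $\tilde f$, with an extra factor $\kappa^{1/2}$, when the nodes and evaluation points lie in $D$. The next lemma shows that fine-scale randomness survives wherever the data are sparse.

\begin{lem}[Unresolved scales]\label{l:grid}
Let $r\le1$, and let $X\subset D$ be a nonempty subset of a translate of $r\Z^d$. Suppose $\Lambda(Q)\le2^{d+1}r^{-2\nu}$ for each cube $Q$ of side $r$ centered at a point of $X$. Let a field $F$ have covariance $\approx_\kappa\Sigma$ on $X$. For any space $\mathcal S$ of random variables of dimension at most $|X|/2$, some $x\in X$ has
\[
\operatorname{dist}(F(x),\mathcal S)\gtrsim\kappa^{-1/2}r^\nu .
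\]
\end{lem}
\begin{proof}
Fix a smooth $\varphi$ supported in $(-\frac12,\frac12)^d$ with $\varphi(0)=1$. For $\alpha\in\C^X$ let $\psi=\sum_{x\in X}\overline{\alpha_x}\,\varphi((\cdot-x)/r)$. The supports are disjoint, and $w\le r^{-2p}(1+|r\xi|^2)^q$, which is the symbol of a differential operator. Hence $a_0(\psi)\lesssim r^{-2\nu}|\alpha|^2$. By \eqref{var}, the covariance matrix of $F$ on $X$ is $\succeq c\kappa^{-1}r^{2\nu}I$. Projecting out $\mathcal S$ changes it by a matrix of rank at most $|X|/2$. The covariance of the residuals therefore has trace $\gtrsim|X|\kappa^{-1}r^{2\nu}$.
\end{proof}

\subsection{Arbitrary data points}

\begin{theorem}[Every point set]\label{t:every}
For any points in $D$, any $\sigma>0$ and any $\kappa\ge1$,
\[
R_\kappa\log(2\kappa R_\kappa)\gtrsim\log V .
\]
\end{theorem}
\begin{proof}
We find many points at which the vectors $u(x)\in\C^R$ are linearly independent. Write $D=[0,\varrho]^d$. Let $C_2$ be a large constant, and let $B\ge2$ be chosen below. For each integer $i\ge0$ with $r_+B^{-i}\ge r_-$, put $r_i=r_+B^{-i}/C_2$. We take $C_2$ large enough that $r_i\le\min(1,\varrho/6)$. By continuity there is $z_i\in D$ with $s(z_i)=(C_2r_i)^{2\nu}$.

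At least a fraction $2^{-d}$ of these points lie in one of the $2^d$ half-size subcubes of $D$. After reflecting coordinates, we may assume it is $[0,\varrho/2]^d$. Keep only these indices. Their number is $\gtrsim\log V/\log B$.

\emph{A poorly predicted point at each scale.} Let $Q_j=z_j+[0,r_j]^d$. By \eqref{var} there is $\psi$ with $a_0(\psi)=1$ and $|\psi(z_j)|=(C_2r_j)^\nu$. By Lemma~\ref{l:int}, $\psi$ is within $Cr_j^\nu$ of the polynomial $\cI_{Q_j}\psi$ on $Q_j$. By Markov's inequality for derivatives, this polynomial has at least half its maximum modulus on a subcube $Q_j'$ of side $cr_j$. For large $C_2$ it follows that $|\psi|\ge r_j^\nu$ on $Q_j'$. Since $a_0(\psi)=1$, we get $\Lambda(Q_j')\le r_j^{-2\nu}$.

Let $Z_j$ be the set of interpolation nodes of $z_j+[r_j,2r_j]^d$. Let $\mathcal S_j$ be the span of all components of $g$ at $Z_j$, so that $\dim\mathcal S_j\le q^dR$. Apply Lemma~\ref{l:grid} to a grid of at least $2q^dR$ points, with spacing $\asymp r_jR^{-1/d}$ and cells inside $Q_j'$. This gives $z_j'\in Q_j$ with
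\begin{equation}\label{diag}
\operatorname{dist}(\tilde f(z_j'),\mathcal S_j)\gtrsim\kappa^{-1/2}R^{-\nu/d}r_j^\nu .
\end{equation}

\emph{Moving the predictors.} Let $Y_j=Z_j-z_j'\subset[0,2r_j]^d$. For $v,v'\in\C^R$, let $\inner{v}{v'}_j$ be the covariance of the residuals of $v\cdot g(0)$ and $v'\cdot g(0)$ after projection onto the components of $g$ at $Y_j$. Let $|\cdot|_j$ be the associated seminorm. By stationarity, $|u(x)|_j$ is the distance of $\tilde f(x)$ from the span of the components of $g$ at $x+Y_j$. In particular, \eqref{diag} bounds $|u(z_j')|_j$ from below.

For each $i$, the set $z_i'+Y_j$ lies in $D$. It is the node set of a cube $Q$ of side $r_j$ with $z_i'\in3Q$. The span of the components of $g$ at these nodes contains every value of $\cI_Q\tilde f$. So Lemma~\ref{l:int} gives $|u(z_i')|_j\lesssim\kappa^{1/2}r_j^\nu$.

If $i>j$ we can do better. Then $z_i\in5Q$, and with $\eta=\tilde f-\cI_Q\tilde f$,
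\[
\tilde f(z_i')-\big[\cI_Q\tilde f(z_i')-\cI_Q\tilde f(z_i)\big]=\tilde f(z_i)+\eta(z_i')-\eta(z_i).
\]
The right side has size $\lesssim\kappa^{1/2}(r_i^\nu+r_j^\nu(r_i/r_j)^\beta)$. In all cases, therefore,
\begin{equation}\label{off}
|u(z_i')|_j\lesssim\kappa^{1/2}r_j^\nu\min\big(1,(r_i/r_j)^\beta\big).
\end{equation}

\emph{A nonsingular matrix.} The matrix
\[
\Gamma_{ij}=(r_j/r_i)^{\beta/2}\,\inner{u(z_i')}{u(z_j')}_j\big/|u(z_j')|_j^2
\]
has rank at most $R$, since its $i$th row is a fixed linear function of $r_i^{-\beta/2}u(z_i')$. Its diagonal entries are $1$. By Cauchy--Schwarz, \eqref{diag} and \eqref{off},
$|\Gamma_{ij}|\lesssim\kappa R^{\nu/d}B^{-\beta|i-j|/2}$.
For $B=(C\kappa R^{\nu/d})^{2/\beta}$ the matrix is strictly diagonally dominant, hence nonsingular. Thus $R\gtrsim\log V/\log B$, which is the claim.
\end{proof}

Together with Theorem~\ref{t:main}, this proves \eqref{headline}. For example, a single observation has $V\asymp1+\sigma^{-2}$. So even this rank-one update of the prior has unbounded stationary rank as $\sigma\to0$.

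\subsection{Point sets that attain the upper bound}

\begin{theorem}[Worst case]\label{t:worst}
Fix $\sigma>0$ and $\kappa\ge1$. For every sufficiently large $N$ there are $N$ points in $D$ with $R_\kappa\gtrsim\log N/\log(2\kappa)$.
\end{theorem}
\begin{proof}
Let $B$ be the fourth power of an integer, with $B^{\nu/4}\ge C_3\kappa$ for a large constant $C_3$, and with $\log B\lesssim\log(2\kappa)$. Let $L$ be the largest even integer with $B^{2pL}\le\sqrt N$. We show that $R>L/2$ for the following design.

Put $r_0=c/L$, $r_i=r_0B^{-i}$ and $Q=[0,r_0]^d$. Choose translates $Q+z_0,\dots,Q+z_L$ in $D$ at mutual distance at least $r_0$. For $1\le i\le L$, place $\lceil\sigma^2r_i^{-2\nu}\rceil$ observations at each site of $z_i+(Q\cap r_i\Z^d)$. For large $N$, each such site has $\Lambda$-mass between $r_i^{-2\nu}$ and $2r_i^{-2\nu}$. The number of observations used is $\bigO(\sigma^2L^{2\nu}B^{2pL})$, which is at most $N$ for large $N$. Place the rest at $z_0$.

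At the sites in $Q+z_i$ we have $s\le r_i^{2\nu}$. Interpolating from them with Lemma~\ref{l:int} gives
\begin{equation}\label{small}
s\lesssim r_i^{2\nu}\quad\text{on }Q+z_i .
\end{equation}
For $x\in Q$ define $F_i(x)=u(x+z_i)\cdot g(x)$. By stationarity, $F_i$ has the covariance of $\tilde f(\cdot+z_i)$.

Suppose $R\le L/2$. For each $x$ in $Y=[0,r_0)^d\cap r_L\Z^d$, consider the $L$ vectors $r_i^{-\nu/2}u(x+z_i)\in\C^R$. Choose among them a basis of their span with maximal volume. By Cramer's rule, each of the others is a combination of this basis with coefficients of modulus at most $1$. At least $L/2$ indices lie outside the basis for each $x$. So some index $j$ lies outside it for at least half of the points of $Y$, and hence for at least half of the points of $Y$ in some coset of $r_j\Z^d$. Call this set of points $X$. Then $|X|\ge B^{jd}/2$, and
\begin{equation}\label{relation}
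F_j(x)=\sum_{i\ne j}\alpha_i(x)\,(r_j/r_i)^{\nu/2}F_i(x),\qquad|\alpha_i(x)|\le1,\quad x\in X .
\end{equation}

For $i>j$, the $i$th term has size $\lesssim\kappa^{1/2}r_j^\nu B^{-\nu(i-j)/2}$, by \eqref{small}. For $i<j$, divide $Q$ into cubes of side $r_jB^{(j-i)/4}$ and replace $F_i$ by its interpolant on each. By Lemma~\ref{l:int}, this changes the $i$th term by $\lesssim\kappa^{1/2}r_j^\nu B^{-\nu(j-i)/4}$. The interpolants involve at most $q^dB^{jd-d(j-i)/4}$ random variables.

Summing over $i$ in \eqref{relation}, every $F_j(x)$ with $x\in X$ lies within $C\kappa^{1/2}r_j^\nu B^{-\nu/4}$ of a single space. Its dimension is at most $CB^{jd-d/4}\le|X|/2$. Each cube of side $r_j$ centered on $X+z_j$ contains at most $2^d$ sites, so Lemma~\ref{l:grid} applies. It gives $\kappa^{-1/2}\lesssim\kappa^{1/2}B^{-\nu/4}$, which is false when $C_3$ is large.
\end{proof}

\section{Conclusions and generalizations}\label{s:conc}

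We have shown that a Mat\'ern posterior, for any data points, is to fixed relative accuracy a sum of logarithmically many stationary fields with deterministic envelopes. The number needed is determined, up to a $\log\log$ factor, by the range of the pointwise variance, and its worst case has order $\log N$. The invariance that makes the EFGP matrix Toeplitz thus also gives its inverse a short approximate expansion in products of convolutions, provided that the grid resolves the data.

The results have several limitations. Our dependence on $\delta$ is polynomial and has not been optimized, so the representation is better suited to preconditioning and moderate-accuracy variances than to high-precision covariances. We have not tracked constants or run numerical experiments. In the largest runs of \cite{efgp}, $N\eps/\sigma^2$ is far above one; there Theorem~\ref{t:alg} improves the condition number bound by a factor of order $\eps$ but does not make it $\bigO(1)$.

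Two questions remain. We do not know whether the $\log\log$ factor in \eqref{headline} is needed for some point sets. Also, the squared-exponential kernel is not covered, because the reciprocal of its spectral density grows too quickly for Lemma~\ref{l:shift}. The growth of its stationary rank is open.

\end{document}
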